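# A sharp qualification condition for the subdifferential of the conjugate function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa and Hantoute described the subdifferential of the conjugate of a function on a locally convex space by an intersection over sections of the dual. They removed the intersection when the conjugate is continuous on the nonempty relative interior of its domain. We replace this hypothesis by a weaker one. In every locally convex space, the new condition is necessary and sufficient for the intersection-free formula to hold for all small uniform perturbations of a given proper lower semicontinuous convex function. We describe it geometrically in Fréchet spaces. In a Banach space, when the domain of the conjugate has weak\*-dense affine hull, it says that this domain has nonempty norm interior and that an approximate subdifferential at an interior point has the Radon–Nikodým property and is a face of its weak\* closure in the bidual. It is strictly weaker than the earlier hypothesis in every nonreflexive Banach space. In a nuclear Fréchet space it says only that the affine hull of the domain of the conjugate is closed.

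**Key words.** Fenchel conjugate, Fenchel subdifferential, Argmin sets, qualification condition, Radon–Nikodým property.

**Mathematics Subject Classification (2020):** 49J52, 46B22, 46A55, 90C26.

## 1 Introduction

The conjugate $f^*$ of a function $f$ on a locally convex space $X$ depends only on the closed convex hull of $f$. Formulas that express $\partial f^*$ through $f$ itself therefore relate a nonconvex problem to its convex relaxation. Such formulas were found by Benoist and Hiriart-Urruty [1] in finite dimensions, and by López and Volle [11] in general, using approximate subdifferentials. Correa and Hantoute [4, Theorem 4] introduced an enlargement $\partial_L^*f$ of the subdifferential, recalled in Section 2, and proved that

$$\partial f^*(x^*)=\bigcap_{L\in\mathcal F(x^*)}\overline{\operatorname{co}}\left\{(\partial_L^*f)^{-1}(x^*)+\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)\right\}.\tag{1}$$

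Here $\mathcal F(x^*)$ is the family of finite-dimensional subspaces containing $x^*$, or the larger family

$$\widehat{\mathcal F}_{x^*}:=\{L\subset X^*\text{ convex}\mid x^*\in L,\ \operatorname{rint}(L\cap\operatorname{dom}f^*)\ne\emptyset,\ f^*_{|\operatorname{rint}(L\cap\operatorname{dom}f^*)}\text{ is continuous}\}.$$

Their theorem also gives the intersection-free formula

$$\partial f^*(x^*)=\overline{\operatorname{co}}\left\{(\partial^*f)^{-1}(x^*)+\mathrm N_{\operatorname{dom}f^*}(x^*)\right\}\tag{2}$$

under the hypothesis

**(C)** $\operatorname{rint}(\operatorname{dom}f^*)\neq\emptyset$, and the restriction of $f^*$ to this set is continuous.

Continuity in (C) refers to a topology compatible with the duality. In a Banach space it is thus a weak compactness assumption on $f$, modulo lines. Later work treats general Banach spaces by passing to the bidual [5], or uses asymptotic functions [6]. In the calculus of supremum functions [7, 8], the intersection is again removed under the analogue of (C).

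We determine how far (C) can be weakened. We introduce *cancellation-free* convex sets (Definition 1) and, for $f^*$ proper, the condition

**(Q)** $\partial_1f^*(x^*)$ is cancellation-free for some $x^*\in\operatorname{dom}f^*$.

Theorem 6 extends (1) to a family containing $\widehat{\mathcal F}_{x^*}$, and proves (2) under (Q). Theorem 7 is the converse: if $h\in\Gamma_0(X)$ fails (Q), then (2) fails for weakly lsc functions arbitrarily close to $h$ in the uniform sense. Necessity has to be understood in such a way, since every $h\in\Gamma_0(X)$ itself satisfies (2). Both theorems hold in all locally convex spaces.

When $X$ is a Fréchet space, Theorem 5 reduces (Q) to three independent geometric properties. If moreover $\operatorname{aff}(\operatorname{dom}f^*)$ is weak\*-dense, (Q) yields a formula with no closure operation,

$$\partial f^*(x^*)=\mathrm N_{\operatorname{dom}f^*}(x^*)+\operatorname{bar}\left\{(\partial(\operatorname{cl}^wf))^{-1}(x^*)\right\},\tag{3}$$

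where $\operatorname{bar}$ denotes the set of barycenters of Radon probability measures. For Banach spaces, under the same density assumption, (Q) replaces weak compactness by the Radon–Nikodým property together with extremality in the bidual (Corollary 9). It is equivalent to (C) for all functions exactly when the Banach space is reflexive (Corollary 10 and Example 2). In nuclear Fréchet spaces it requires neither continuity nor interior points (Corollary 10).

Several ingredients have precedents. Convex envelopes are represented by measures in [13] for functions with compact sublevel sets. Protasov and Shirokov [12] do this on the bounded, separable, metrizable convex sets that they call $\mu$-compact, and they observe that these sets have the Radon–Nikodým property. Definition 1 is a relative of their notion for the weak topology and unbounded sets. For cones, condition (a) of Theorem 5 is Isac's nuclearity [10]; see also Thomas [16]. Comparing vector densities with Radon measures on the bidual goes back to Edgar [9].

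Section 2 fixes the notation and Section 3 studies cancellation-free sets. Section 4 contains the formulas, their converse, the special cases and three examples.

## 2 Notation

The spaces $X$ and $X^*$ are real Hausdorff locally convex spaces in duality, with null vectors $\theta$. We use the standard notation of [17]: $\mathrm I_A$, $\sigma_A$, $\mathrm N_A$, the one-sided polar $A^\circ$, and the class $\Gamma_0$ of proper lsc convex functions. Weak closures and weak lsc hulls are written $\operatorname{cl}^w$, and $[h\le r]$ denotes a sublevel set. The relative interior $\operatorname{rint}A$ is taken in $\operatorname{aff}A$ if this set is closed, and is empty otherwise. Sums with the empty set are empty.

For $\varepsilon\geq0$ and $f(x)\in\mathbb R$,
$$\partial_\varepsilon f(x):=\{x^*\mid f(x)+f^*(x^*)\le\langle x,x^*\rangle+\varepsilon\}.$$
Conjugates and subdifferentials of functions on $X^*$ are always taken in $X$, never in a bidual.

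For a nonempty closed convex set $E\subset X$, let $\ell(E):=\{z\mid E+\mathbb Rz=E\}$ and $w_E:=\sigma(X,\ell(E)^\perp)$. The set $E$ is $w_E$-closed. If $E$ contains no line, $w_E$ is the weak topology.

Let $f:X\to\overline{\mathbb R}$, let $L\subset X^*$ be convex, and let $x^*\in L$ with $f^*(x^*)\in\mathbb R$. Put $Z:=\overline{\operatorname{aff}}(L\cap\operatorname{dom}f^*-x^*)$. Following [4], $x\in(\partial_L^*f)^{-1}(x^*)$ means that some net $(x_\gamma)$ converges to $x$ for $\sigma(X,Z)$ and satisfies $f(x_\gamma)-\langle x_\gamma,x^*\rangle\to-f^*(x^*)$. One writes $\partial^*f$ for $L=X^*$. If $f^*(x^*)\notin\mathbb R$, both sides of (1) and (2) are empty.

For $r>0$, the set $E:=\partial_r(f^*+\mathrm I_L)(x^*)$ is given by the inequalities

$$\langle x,y^*-x^*\rangle\le f^*(y^*)-f^*(x^*)+r\qquad(y^*\in L\cap\operatorname{dom}f^*).\tag{4}$$

It contains the nonempty set $(\partial_rf)^{-1}(x^*)$, its recession cone is $\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)$, and $\ell(E)=Z^\perp$. Hence

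$$(\partial_L^*f)^{-1}(x^*)=\bigcap_{\varepsilon>0}\operatorname{cl}_{w_E}(\partial_\varepsilon f)^{-1}(x^*).\tag{5}$$

If $h\in\Gamma_0(X)$, $\inf h=0$ and $r,s>0$, convexity gives

$$(1-t)a+t[h\le s]\subset[h\le r]\quad\text{for }a\in[h\le r/2],\ 0<t\le\min\{1,r/(2s)\}.\tag{6}$$

When $X$ is a Fréchet space, $(p_j)$ is an increasing fundamental sequence of seminorms. We denote by $\widehat X$ the algebraic dual of $X^*$ with the topology $\sigma(\widehat X,X^*)$, and by $\widehat A$ the closure of $A\subset X$ in $\widehat X$. Thus $X\cap\widehat A=\operatorname{cl}^wA$, and $\widehat A$ is compact if $A$ is bounded.

A separable closed bounded convex set $C\subset X$ has the *Radon–Nikodým property* (RNP) if the following holds. For every probability space $(\Omega,\Sigma,P)$ and every additive $m:\Sigma\to X$ with $m(A)\in P(A)C$, there is a Borel measurable $\xi:\Omega\to C$ such that $\langle m(A),v\rangle=\int_A\langle\xi,v\rangle\,dP$ for all $A\in\Sigma$ and $v\in X^*$. In a Banach space, a closed bounded convex set has the RNP if and only if its separable closed convex subsets have it [3].

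Finally, $\operatorname{bar}M$ is the set of barycenters of the Radon probability measures on $X$ that are concentrated on $M$ and integrate every continuous seminorm. By separation, $\operatorname{bar}M\subset\overline{\operatorname{co}}M$.

## 3 Cancellation-free convex sets

**Definition 1** *A nonempty closed convex set $E\subset X$ is* cancellation-free *if every decreasing sequence $(S_n)$ of subsets of $E$ satisfies*

$$\bigcap_n\overline{\operatorname{co}}(S_n+E)\ne\emptyset\ \Longrightarrow\ \bigcap_n\operatorname{cl}_{w_E}S_n\ne\emptyset.\tag{7}$$

In words, sets that escape in $E$ cannot be brought back by averaging them and adding points of $E$.

The property is invariant under translations and dilations, and it passes to nonempty closed convex subsets with the same space $\ell(E)$. It holds for $E$ if and only if it holds for the image of $E$ in $X/\ell(E)$, because all sets whose intersections appear in (7) are invariant under $\ell(E)$. We may also replace $S_n+E$ in (7) by $S_n+rE$ for a fixed $r\ge1$: translate so that $\theta\in E$, and apply (7) to $r^{-1}S_n$.

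**Lemma 1** *Let $E\subset X$ be closed and convex, and let $\varphi$ be a continuous affine function that is nonnegative on $E$. If $S\subset E$ and $x_0\in\overline{\operatorname{co}}(S+E)$, then, with $\kappa:=4\varphi(x_0/2)+2$,*

$$2x_0\in\overline{\operatorname{co}}\big((S\cap[\varphi\le\kappa])+3(E\cap[\varphi\le\kappa])\big).$$

**Proof.** Let $z=a+e$ be close to $x_0$, with $a\in\operatorname{co}S$ and $e\in E$. Then $\varphi(a)+\varphi(e)=2\varphi(z/2)\le\kappa/2$. So, in a convex combination of points of $S$ equal to $a$, at least half of the weight lies in $[\varphi\le\kappa]$. We can therefore write $2a=a_1+a_2$, with $a_1\in\operatorname{co}(S\cap[\varphi\le\kappa])$ and $a_2\in E$. Since $\varphi(a_2)\le2\varphi(a)\le\kappa$, the point $2z=a_1+(a_2+2e)$ belongs to the required set. ■

For $f^*(x^*)\in\mathbb R$ we set

$$\mathcal G_{x^*}:=\{L\subset X^*\text{ convex}\mid x^*\in L,\ \partial_1(f^*+\mathrm I_L)(x^*)\text{ is cancellation-free}\}.$$

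**Proposition 2** *If $f^*(x^*)\in\mathbb R$, then $\widehat{\mathcal F}_{x^*}\subset\mathcal G_{x^*}$. In particular, for $f^*$ proper,* (C) *implies* (Q).

**Proof.** Let $L\in\widehat{\mathcal F}_{x^*}$, and let $Z$ and $E$ be as in Section 2 with $r=1$. There are a point $z^*$ and a neighborhood $U$ of $\theta$ in $X^*$ such that $z^*+(U\cap Z)\subset L$ and $f^*$ is bounded above on this set. By (4), for some constant $c$,
$$\sigma_{U\cap Z}\le\varphi:=c-\langle\cdot,z^*-x^*\rangle\quad\text{on }E.$$
Suppose the premise of (7) holds. By Lemma 1, for some $\kappa$ all the sets $S_n\cap[\varphi\le\kappa]$ are nonempty. They lie in $\kappa(U\cap Z)^\circ$, which is $\sigma(X,Z)$-compact by the Alaoglu–Bourbaki and Hahn–Banach theorems. Hence their closures have a common point. ■

**Proposition 3** *Let $g\in\Gamma_0(X^*)$. If $\partial_rg(x^*)$ is cancellation-free for one pair $r>0$, $x^*\in\operatorname{dom}g$, then it is so for every such pair.*

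**Proof.** All these sets have the same space $\ell(\cdot)$. We may assume $x^*=\theta$ and $g(\theta)=0$. Then $h:=g^*$ has infimum $0$, and $\partial_sg(\theta)=[h\le s]$. By (6), all the sets $[h\le s]$ with $s>0$ are cancellation-free.

On $E:=\partial_sg(y^*)$ we have $0\le h\le\varphi:=\langle\cdot,y^*\rangle-g(y^*)+s$. If $(S_n)$ satisfies the premise of (7) for $E$, Lemma 1 gives $\kappa$ such that
$$\bigcap_n\overline{\operatorname{co}}\big((S_n\cap[h\le\kappa])+3[h\le\kappa]\big)\neq\emptyset.$$
The conclusion follows because $[h\le\kappa]$ is cancellation-free. ■

In the rest of this section, $X$ is a Fréchet space and $E\subset X$ is a nonempty closed convex set containing no line. Consider the following translation-invariant conditions.

**(a)** Every continuous seminorm is majorized on $E$ by a continuous affine function.

**(b)** $E$ is a face of $\widehat E$. Equivalently, if $u,u'\in\widehat E$ and $u+u'\in X$, then $u\in X$.

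**(c)** Every separable closed bounded convex subset of $E$ has the RNP.

**Lemma 4** *Assume* (a)–(c) *and $\theta\in E$. Let $(S_n)$ be a decreasing sequence of subsets of $E$, and let $a_n\in\operatorname{co}S_n$ and $e_n\in E$ satisfy $a_n+e_n\to x_0$. Then there is $b\in\operatorname{bar}\bigcap_n\operatorname{cl}^wS_n$ such that*

$$\langle b,v\rangle\ge\liminf_n\langle a_n,v\rangle\quad\text{whenever }\sigma_E(v)<+\infty.\tag{8}$$

**Proof.** Write $a_n$ as the barycenter of a finitely supported probability measure $\mu_n$ on $S_n$. By (a), $p_j\le\varphi_j$ on $E$ with $\varphi_j$ continuous and affine. Hence there are constants $c_j>0$ with
$$\int p_j\,d\mu_n\le\varphi_j(a_n)+\varphi_j(e_n)=2\varphi_j\big((a_n+e_n)/2\big)\le c_j\quad\text{for all }n.$$
Put $q:=\sum_j2^{-j}p_j/c_j$ and $B:=[q\le1]$. The set $B$ is closed, bounded and absolutely convex, and

$$\int q\,d\mu_n\le1\quad\text{for all }n.\tag{9}$$

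The gauge $\hat q$ of the compact set $\widehat B$ is an lsc extension of $q$ to $\widehat X$. By (9), the measures $\mu_n$ are uniformly tight on $\widehat X$. By Prokhorov's theorem, a subnet $(\mu_\gamma)$ converges narrowly to a Radon probability measure $\mu$ on $\widehat X$, and $\int\psi\,d\mu\le\liminf_\gamma\int\psi\,d\mu_\gamma$ for every lsc function $\psi$ that is bounded below [2, §§8.2, 8.6].

Consequently $\int\hat q\,d\mu\le1$, and $\mu$ is concentrated on $\bigcap_n\widehat{S_n}\subset\widehat E$. Each $v\in X^*$ is bounded on $\widehat B$, hence $\mu$-integrable. For a Borel set $A$, define $m(A)\in\widehat X$ by $\langle m(A),v\rangle:=\int_Av\,d\mu$. Taking $\psi=\max\{-v,-\sigma_E(v)\}$ shows that $b:=m(\widehat X)$ satisfies (8).

We next show that $m$ takes its values in $X$. If $\sigma_E(v)<+\infty$, then $\sigma_E(v)\geq0$, and (8) gives $\langle x_0-b,v\rangle\le\sigma_E(v)$. Therefore
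$$\langle m(A),v\rangle\le\sigma_E(v),\qquad\langle x_0-m(A),v\rangle=\langle x_0-b,v\rangle+\int_{\widehat X\setminus A}v\,d\mu\le2\sigma_E(v).$$
By separation, $\frac12m(A)$ and $\frac12(x_0-m(A))$ belong to $\widehat E$. So $m(A)\in X$ by (b).

Let $X_0$ be the closed linear span of the supports of the $\mu_n$; it is separable. The compact convex sets $K_r:=\widehat E\cap r\widehat B\cap\widehat{X_0}$ satisfy $\mu(K_r)\to1$ as $r\to\infty$. The set $C_r:=K_r\cap X$ is separable, closed, bounded and convex, and $m(A)\in\mu(A)C_r$ for Borel $A\subset K_r$. By (c), there is a measurable $\xi:K_r\to C_r$ such that, for each $v\in X^*$, $\langle\xi(u),v\rangle=\langle u,v\rangle$ for $\mu$-almost every $u\in K_r$.

The image of $\mu_{|K_r}$ under $\xi$ is a Radon measure on the Polish space $C_r$. Viewed on $K_r$, it is Radon and has the same finite-dimensional marginals as $\mu_{|K_r}$. The two measures are therefore equal, by the Stone–Weierstrass theorem. Thus $\mu$ is carried by countably many compact subsets of $X$, on each of which the original and weak topologies agree. It is a Radon measure on $X$, concentrated on $\bigcap_n\operatorname{cl}^wS_n$, and $\int p_j\,d\mu\le2^jc_j$. ■

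**Theorem 5** *A nonempty closed convex subset $E$ of a Fréchet space, containing no line, is cancellation-free if and only if it satisfies* (a), (b) *and* (c).

**Proof.** We may assume $\theta\in E$. Since $X$ is metrizable, the premise of (7) provides sequences $(a_n)$ and $(e_n)$ as in Lemma 4. This proves sufficiency. Now let $E$ be cancellation-free.

*Proof of* (a). Call a continuous seminorm *dominated* if it satisfies the requirement in (a). We claim that if $p$ is not dominated, then

$$\theta\in\overline{\operatorname{co}}\big((E\cap[p\ge R])+E\big)\quad\text{for all }R>0.\tag{10}$$

The set $E\cap[p\ge R]$ is nonempty, since $p$ is unbounded on $E$. If (10) fails, some $y\in X^*$ satisfies $\langle x+e,y\rangle\ge1$ for all $x\in E\cap[p\ge R]$ and $e\in E$. Fixing $x$ shows that $y\ge-c$ on $E$ for some $c\ge0$. Taking $e=\theta$ and replacing $x$ by $Rx/p(x)$ gives $p\le Ry$ on $E\cap[p\ge R]$. Hence $p\le R(y+c+1)$ on $E$, a contradiction.

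It follows that every weakly continuous seminorm $\pi$ is dominated. Otherwise the weakly closed sets $E\cap[\pi\ge n]$ would contradict (7).

Suppose that $p$ is not dominated, and let $\pi$ be a weakly continuous seminorm. Apply Lemma 1 to (10), with an affine majorant of $\pi$ on $E$. We obtain $\kappa$, independent of $R$, such that
$$\theta\in\overline{\operatorname{co}}\big((E\cap[p\ge R]\cap[\pi\le\kappa])+3E\big).$$
Multiplying by a small positive number, we get

$$\theta\in\overline{\operatorname{co}}\big((\delta E\cap[p\ge R]\cap[\pi\le\delta])+\delta E\big)\quad\text{for all }\delta,R>0.\tag{11}$$

We now construct finite sets $A_k$ and weakly continuous seminorms $\pi_k\le p$, starting with $A_0:=\{\theta\}$ and $\pi_0:=0$. Given $A_{k-1}$ and $\pi_{k-1}$, use (11) to choose a finite set $F_k\subset2^{-k}E$ and a point $z_k\in\operatorname{co}F_k+2^{-k}E$ such that
$$p\ge k+1+\max_{A_{k-1}}p\ \text{ and }\ \pi_{k-1}\le2^{-k}\ \text{ on }F_k,\qquad p_k(z_k)\le2^{-k}.$$
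Put $A_k:=A_{k-1}+F_k\subset E$, so that $p\ge k+1$ on $A_k$. By the Hahn–Banach theorem, there is a weakly continuous seminorm $\pi_k$ with $\pi_{k-1}\le\pi_k\le p$ and $\pi_k=p$ on $A_k$.

On $S_n:=\bigcup_{k\ge n}A_k$ we have $\pi_n\ge n+1-\sum_{k>n}2^{-k}\ge n$. So $\operatorname{cl}^wS_n\subset[p\ge n]$, and these closures have empty intersection. On the other hand, $z_1+\dots+z_k\in\operatorname{co}A_k+E$. The series $\sum_kz_k$ converges, and its sum lies in every $\overline{\operatorname{co}}(S_n+E)$. This contradicts (7).

*Proof of* (b). Let $u,u'\in\widehat E$ with $z:=u+u'\in X$, and put $W:=E\cap(z-E)$. Suppose that $x_k,x_k'\in E$ and $x_k+x_k'\to z$. By (7), applied to $S_n=\{x_k\mid k\ge n\}$, the sequence $(x_k)$ has a weak cluster point, which necessarily lies in $W$. In particular, $W$ is weakly countably compact. By Eberlein's theorem it is weakly compact, hence closed in $\widehat X$.

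If $u\notin W$, choose an open convex neighborhood $O$ of $u$ in $\widehat X$ whose closure misses $W$. The point $z$ lies in the weak closure of the convex set $(E\cap O)+E$, and so in its closure. We may therefore take all the $x_k$ above in $O$, which is impossible. Thus $u\in W\subset X$.

*Proof of* (c). Let $C\subset E$ be separable, closed, bounded and convex, and let $P$ and $m$ be as in the definition of the RNP. The existence of a density depends only on the measure algebra, so we may work on its Stone space. Thus $\Omega$ is compact, $P$ is Radon with full support, and every class in $L^\infty(P)$ contains exactly one continuous function. The continuous versions of the densities $d\langle m,v\rangle/dP$, $v\in X^*$, define a continuous map $\xi:\Omega\to\widehat X$. Since $\langle\xi,v\rangle\le\sigma_C(v)$, its values lie in $\widehat C$.

The set $C$ is Borel in $\widehat C$. Indeed, let $(z_k)$ be dense in $C$, and let $\hat p_j(u):=\sup\{\langle u,v\rangle\mid v\in X^*,\ v\le p_j\}$. Completeness gives
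$$C=\bigcap_j\bigcup_k\{u\in\widehat C\mid\hat p_j(u-z_k)\le1/j\}.$$

Suppose that $P(\xi\notin C)>0$. Choose a compact set $T\subset\Omega$ with $P(T)>0$ such that $K:=\xi(T)$ misses $C$. The point $x_0:=m(T)/P(T)\in C$ lies in the closed convex hull of $K$ in $\widehat X$. As $C$ is Lindelöf, it is covered by countably many open sets $O_k\subset\widehat X$ whose closures miss $K$. The sets $S_n:=C\setminus\bigcup_{k\le n}O_k$ are weakly closed and decrease to the empty set, while $K\subset\widehat{S_n}$. Hence $x_0\in\overline{\operatorname{co}}S_n\subset\overline{\operatorname{co}}(S_n+E)$ for all $n$, contrary to (7).

Therefore $\xi\in C$ almost everywhere. A scalarly measurable map into the separable set $C$ is Borel measurable, so $\xi$ provides the required density. ■

## 4 Formulas for the subdifferential of the conjugate function

We return to arbitrary locally convex spaces.

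**Theorem 6** *Let $f:X\to\overline{\mathbb R}$ and $f^*(x^*)\in\mathbb R$. For every $L\in\mathcal G_{x^*}$,*

$$\partial f^*(x^*)\subset\overline{\operatorname{co}}\left\{(\partial_L^*f)^{-1}(x^*)+\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)\right\}\subset\partial(f^*+\mathrm I_L)(x^*).\tag{12}$$

*Consequently,* (1) *holds for every subfamily $\mathcal F(x^*)$ of $\mathcal G_{x^*}$ that covers $\operatorname{dom}f^*$. If $f$ satisfies* (Q), *then* (2) *holds at every point of $X^*$.*

By Proposition 2, this contains both assertions of [4, Theorem 4].

**Proof.** Write $M:=(\partial_L^*f)^{-1}(x^*)$, $N:=\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)$ and $E:=\partial_1(f^*+\mathrm I_L)(x^*)$. By (4) and (5), $M\subset\partial_r(f^*+\mathrm I_L)(x^*)$ for every $r>0$. This gives the second inclusion in (12).

For the first, let $x_0\in\partial f^*(x^*)$. Replace $f$ by $f(\cdot+x_0)-\langle\cdot+x_0,x^*\rangle+f^*(x^*)$ and $L$ by $L-x^*$. We may then assume that $x^*=\theta$, $x_0=\theta$, $f\ge0$ and $f^*(\theta)=f^{**}(\theta)=0$. The convex function $h:=(f^*+\mathrm I_L)^*$ satisfies $0\le h\le f^{**}\le f$, and $E=[h\le1]$. Since $h(\theta)=0$, for $\lambda_i\ge0$ and $s>0$ we have

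$$\sum\lambda_i\le s\ \text{ and }\ \sum\lambda_if(x_i)\le s\quad\Longrightarrow\quad\sum\lambda_ix_i\in sE.\tag{13}$$

Suppose that $\theta\notin\overline{\operatorname{co}}(M+N)$. Then there is $v\in X^*$ with $v\le0$ on $N$ and $v<-1$ on $M$; if $M=\emptyset$, take $v=\theta$. Since $\ell(E)\subset N$, the functional $v$ is $w_E$-continuous. Consider the decreasing sequences of subsets of $E$
$$T_n:=n^{-1}E\cap[v\ge1/2],\qquad A_n:=[f\le1/n]\cap[v\ge-1].$$
The $T_n$ are $w_E$-closed, and their intersection $N\cap[v\ge1/2]$ is empty. By (5), the $w_E$-closures of the $A_n$ also have empty intersection. Applying (7) twice, we find first $k\ge4$ and then $n\geq1$ such that, with $\lambda:=1/(2k)$,
$$\theta\notin\overline{\operatorname{co}}(T_k+E),\qquad\theta\notin\overline{\operatorname{co}}(\lambda A_n+E).$$

We have $(\theta,0)\in\overline{\operatorname{co}}(\operatorname{epi}f)$. So there is a convex combination $z=\sum\lambda_ix_i$ that lies in neither of the last two closed sets and satisfies
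$$\langle z,v\rangle\ge-1/4,\qquad\sum\lambda_if(x_i)\le\lambda/n.$$
Split the indices into three classes: $I_0$, where $f(x_i)>1/n$; $I_1$, where $x_i\in A_n$; and the remaining class $I_2$, where $\langle x_i,v\rangle<-1$. Let $t_0,t_1,t_2$ be their total weights. Then $t_0\le\lambda$.

If $t_1\ge\lambda$, we can write $z=\lambda a+\sum\lambda_i'x_i$ with $a\in\operatorname{co}A_n$ and $0\le\lambda_i'\le\lambda_i$. Then (13) gives $z\in\operatorname{co}(\lambda A_n+E)$, which is excluded.

Hence $t_0+t_1\le1/k$. By (13), $e:=\sum_{I_0\cup I_1}\lambda_ix_i\in k^{-1}E$ and $z-e\in E$. Moreover,
$$\langle e,v\rangle=\langle z,v\rangle-\sum_{I_2}\lambda_i\langle x_i,v\rangle\ge-\tfrac14+t_2\ge\tfrac12.$$
Thus $z\in T_k+E$, which is also excluded. This proves (12).

If the sets $L$ cover $\operatorname{dom}f^*$, then $\bigcap_L\partial(f^*+\mathrm I_L)(x^*)=\partial f^*(x^*)$, and (1) follows. Under (Q), Proposition 3 allows the choice $L=X^*$ at every point of $\operatorname{dom}f^*$. ■

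**Theorem 7** *For $h\in\Gamma_0(X)$, the following statements are equivalent:*

(i) *$h$ satisfies* (Q);

(ii) *formula* (2) *holds at every $x^*$ for every $f$ such that $h-c\le f^{**}\le h+c$ for some $c\geq0$;*

(iii) *there are $\varepsilon>0$ and $x^*\in\operatorname{dom}h^*$ such that* (2) *holds at $x^*$ for every weakly lsc $f$ with $h\le f\le h+\varepsilon$.*

**Proof.** If $f$ is as in (ii), then $\operatorname{dom}f^*=\operatorname{dom}h^*$ and $\partial_1f^*(x^*)\subset\partial_{1+2c}h^*(x^*)$. These two sets have the same space $\ell(\cdot)$. So (i) implies (ii), by Proposition 3 and Theorem 6. Clearly (ii) implies (iii).

Suppose that (i) fails, and fix $\varepsilon\in(0,1]$ and $x^*\in\operatorname{dom}h^*$. We may assume $x^*=\theta$ and $\inf h=0$. Then $E:=[h\le1]$ is not cancellation-free. Thus there are nonempty $w_E$-closed sets $S_n\subset E$ that decrease to the empty set, and a point $x_0\in\bigcap_n\overline{\operatorname{co}}(S_n+E)$.

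Some $v\in\operatorname{dom}h^*$ is nonconstant on $E$. Otherwise $E-E\subset\ell(E)$, and every $S_n$ would equal $E$. We have $\sigma_E(v)\le h^*(v)+1<+\infty$. By (6), there are $a,b\in[h\le\varepsilon/4]$ with $\langle a-b,v\rangle>0$. Choose $t\in(0,\varepsilon/4]$ so small that
$$(1-t)\langle a-b,v\rangle+t\langle x_0,v\rangle>2t\sigma_E(v),$$
and put
$$A_n:=(1-t)a+tS_n,\qquad B:=(1-t)b+tE,\qquad x_1:=\tfrac12\big((1-t)(a+b)+tx_0\big).$$
The sets $A_n$ and $B$ are $w_E$-closed and lie in $[h\le\varepsilon/2]$. Moreover,

$$x_1\in\bigcap_n\overline{\operatorname{co}}(A_n\cup B),\qquad\langle x_1,v\rangle>\sigma_B(v).\tag{14}$$

Let $\psi$ equal $\varepsilon/2$ on $B$, equal $\frac\varepsilon2(1+\frac1n)$ on $A_n\setminus(A_{n+1}\cup B)$, and equal $+\infty$ elsewhere. Its nonempty sublevel sets are $B$ and the sets $A_n\cup B$. Hence $f:=\min\{h+\varepsilon,\psi\}$ is weakly lsc, and $h\le f\le h+\varepsilon$. We also have $\inf f=\varepsilon/2$ and
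$$\left[f\le\tfrac\varepsilon2(1+\tfrac1n)\right]=A_n\cup B\qquad(n\ge2).$$
Since $\operatorname{dom}f^*=\operatorname{dom}h^*$, relation (5) gives $(\partial^*f)^{-1}(\theta)=B$. By (14), $f^{**}(x_1)\le\varepsilon/2$, so $x_1\in\partial f^*(\theta)$. But $v\le0$ on $\mathrm N_{\operatorname{dom}f^*}(\theta)$, so $v$ separates $x_1$ from the right-hand side of (2). Thus (iii) fails. ■

We now specialize the underlying space.

**Corollary 8** *Let $X$ be a Fréchet space. Suppose that $f$ satisfies* (Q) *and that $\operatorname{aff}(\operatorname{dom}f^*)$ is weak\*-dense in $X^*$. Then* (3) *holds for every $x^*$. In particular, if $f$ is also weakly lsc and bounded below, then*
$$\operatorname{Argmin}f^{**}=\mathrm N_{\operatorname{dom}f^*}(\theta)+\operatorname{bar}(\operatorname{Argmin}f).$$

**Proof.** By (5), $(\partial^*f)^{-1}(x^*)=(\partial(\operatorname{cl}^wf))^{-1}(x^*)$. So the inclusion "$\supset$" follows from (2).

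Conversely, let $x_0\in\partial f^*(x^*)$, and normalize as in the proof of Theorem 6, with $L=X^*$. The set $E$ contains no line, so it satisfies (a)–(c) by Theorem 5. For $n\ge2$, choose a convex combination $z_n=\sum\lambda_ix_i$ with $p_n(z_n)\le1/n$ and $\sum\lambda_if(x_i)\le n^{-2}$. The points with $f(x_i)>1/n$ have total weight $t_n\le1/n$. By (13),
$$(1-t_n)^{-1}z_n=a_n+e_n,\qquad a_n\in\operatorname{co}[f\le1/n],\quad e_n\in(n-1)^{-1}E,$$
and this sequence tends to $\theta$. Lemma 4 and (5) provide $b\in\operatorname{bar}\{(\partial^*f)^{-1}(\theta)\}$ such that
$$\langle b,v\rangle\ge-\limsup_n\langle e_n,v\rangle\ge0\quad\text{for all }v\in\operatorname{dom}f^*.$$
Hence $-b\in\mathrm N_{\operatorname{dom}f^*}(\theta)$, and $x_0=\theta=-b+b$ belongs to the right-hand side of (3). ■

The next two proofs use a consequence of (6). Let $h\in\Gamma_0(X)$ with $\inf h=0$, and let $\psi:X\to\mathbb R$ be sublinear and bounded above on $[h\le1]$. Then

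$$\psi\le c\,(h+1)\quad\text{on }X\text{, for some }c>0.\tag{15}$$

Indeed, fix $a\in[h\le1/2]$. For $x\in\operatorname{dom}h$ and $t:=1/(2h(x)+2)$, the point $(1-t)a+tx$ lies in $[h\le1]$. Hence $t\psi(x)\le\sup_{[h\le1]}\psi+|\psi(-a)|$.

**Corollary 9** *Let $X$ be a Banach space, let $f^*$ be proper, and let $\operatorname{aff}(\operatorname{dom}f^*)$ be weak\*-dense. Then $f$ satisfies* (Q) *if and only if both of the following hold:*

(i) *$\operatorname{dom}f^*$ has nonempty norm interior;*

(ii) *for some, equivalently every, $z^*$ in this interior, the bounded set $\partial_1f^*(z^*)$ has the RNP and is a face of its weak\* closure in $X^{**}$.*

**Proof.** Assume (Q), and normalize so that $f^*(\theta)=0$. By Theorem 5(a), some function $\|\cdot\|-y$, with $y\in X^*$, is bounded above on $[f^{**}\le1]$. By (15), $f^*\le1$ on the ball with center $-y/c$ and radius $1/c$. This proves (i).

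Now assume (i), and let $z^*$ be an interior point. Then $f^*$ is norm continuous at $z^*$, so $E:=\partial_1f^*(z^*)$ is bounded. Condition (a) is therefore automatic, and $\widehat E$ is the weak\* closure of $E$ in $X^{**}$. Proposition 3 and Theorem 5 show that (Q) is equivalent to (ii). ■

In this setting, (C) requires $\partial_1f^*(z^*)$ to be weakly compact for some $z^*$, as the proof of Proposition 2 shows.

**Corollary 10** *Let $f^*$ be proper.*

(i) *If $X$ is a reflexive Banach space and $X^*$ carries its norm topology, then* (Q) *is equivalent to* (C).

(ii) *If $X$ is a nuclear Fréchet space, then* (Q) *holds if and only if $\operatorname{aff}(\operatorname{dom}f^*)$ is weak\*-closed.*

**Proof.** Normalize so that $f^*(\theta)=0$, and let $Z$ be the weak\*-closed span of $\operatorname{dom}f^*$. The function $f^{**}$ induces a function on $X/Z^\perp$ whose conjugate is $f^*_{|Z}$. Quotients preserve reflexivity and nuclearity in these two classes of spaces, so we may assume $Z=X^*$.

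Statement (i) now follows from Proposition 2 and Corollary 9(i), since $f^*$ is continuous on the interior of its domain.

For (ii), put $E:=\partial_1f^*(\theta)$ and $K:=\operatorname{dom}\sigma_E$. By (4) and (15), $K=\operatorname{cone}(\operatorname{dom}f^*)$. We must therefore show that $E$ is cancellation-free if and only if $K-K=X^*$.

Suppose $E$ is cancellation-free, and let $y\in X^*$. By (a), $|y|\le y_0+c$ on $E$ for some $y_0\in X^*$ and $c\in\mathbb R$. Then $\pm y-y_0\in K$, so $y\in K-K$.

Conversely, let $K-K=X^*$, and translate $E$ so that $\theta\in E$. The sets $D_j:=E^\circ\cap[p_j\le1/j]^\circ$ are convex and weak\*-compact, and $X^*=\bigcup_jj(D_j-D_j)$. Let $p$ be a continuous seminorm. By nuclearity [14], there are a neighborhood $U$ of $\theta$, points $y_k\in U^\circ$ and summable $\lambda_k\ge0$ such that $p\le\sum_k\lambda_k|y_k|$. Baire's theorem in the Banach space spanned by $U^\circ$ gives $U^\circ\subset r(D_j-D_j)$ for some $r$ and $j$. Write $y_k=r(d_k-d_k')$ with $d_k,d_k'\in D_j$. Each $d\in D_j$ satisfies $|d|\le2-d$ on $E$, so
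$$p\le r\sum_k\lambda_k(4-d_k-d_k')\quad\text{on }E.$$
The right-hand side is affine, and it is continuous because $D_j$ is equicontinuous. This proves (a).

Estimate (9) used only (a). It shows that, under the premise of (7), every $S_n$ meets one closed bounded set $B$. In a nuclear Fréchet space $B$ is compact, and (7) follows. ■

For instance, (2) holds for every function on $\mathbb R^{\mathbb N}$, since every subspace of its dual is weak\*-closed.

**Example 1** The conditions of Theorem 5 are independent.

- The positive cone of $\ell^2$ fails only (a). An affine majorant of the norm on it would have all coordinates at least $1$. Condition (b) holds because positive linear forms on $\ell^2$ are continuous.
- The unit ball of $\ell^1$ fails only (b), since $u+(-u)=\theta$ for every $u$ in the bidual ball.
- The set of probability densities in $L^1[0,1]$ fails only (c), as the measure $A\mapsto\mathbf 1_A$ shows. Condition (b) holds because a positive finitely additive measure dominated by a countably additive one is countably additive.

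If $E$ is any of these sets, Theorem 7 gives arbitrarily small weakly lsc perturbations of $\mathrm I_E$ for which (2) fails.

**Example 2** Let $X$ be any nonreflexive Banach space. By the theorem of Singer and Pełczyński [15], there are a bounded basic sequence $(e_k)$ in $X$ and $y\in X^*$ with $\langle e_k,y\rangle=1$ for all $k$. Let $e_k^*\in X^*$ extend the coordinate functionals, and put
$$\Delta:=\overline{\operatorname{co}}\{e_k\}=\Big\{\sum a_ke_k\ \Big|\ a_k\ge0,\ \sum a_k=1\Big\}.$$
This set is not weakly compact, because $(e_k)$ has no weak cluster point.

It is nevertheless cancellation-free. The functionals $r_j:=y-\sum_{k\le j}e_k^*$ are nonnegative on $\Delta$ and tend to $0$ pointwise on it. Given $x_0\in\bigcap_n\overline{\operatorname{co}}(S_n+\Delta)\subset2\Delta$, choose $j_i$ with $r_{j_i}(x_0)\le4^{-i}$. The functional $\sum_{i\le n}2^ir_{j_i}$ is less than $1$ at $x_0$, hence less than $1$ at some $x_n\in S_n$. Thus $r_{j_i}(x_n)\le2^{-i}$ for $n\ge i$. The coefficient sequences of the $x_n$ are then relatively compact in $\ell^1$, so $(x_n)$ has a cluster point.

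Let $f$ be bounded on its domain, with $\{e_k\}\subset\operatorname{dom}f\subset\Delta$. Then $\operatorname{dom}f^*=X^*$ and $\partial_1f^*(x^*)\subset\Delta$, so (Q), (2) and (3) hold. By (6), each set $\partial_1f^*(x^*)$ contains a homothetic copy of $\Delta$. Hence (C) fails for every compatible topology on $X^*$.

**Example 3** Let $X$ be $\ell^1$, or the space of self-adjoint trace-class operators on a separable Hilbert space, and let $X_+$ be its positive cone. The norm is linear on $X_+$, which gives (a). A positive functional on $X^*$ dominated by a normal one is normal, which gives (b). Condition (c) holds because $X$ is a separable dual space.

Consequently, (2) and (3) hold for every $f$ with proper conjugate and $\operatorname{dom}f\subset X_+$, with no further assumption. For lsc functions with bounded domain, this case is closely related to [12, Propositions 6, 9 and 11].
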